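# Polynomial-Time Dimensionality Reduction in Multivariate Varying-Coefficient Models with Arbitrary Designs and Random Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

In studies of gene and environment interactions, the covariates can be nearly collinear and confounded with the environment. We consider the reduced multivariate varying-coefficient model of He, Lian, Ma and Huang. The functions linking $s$ relevant covariates to $q$ responses are combinations of $r$ principal functions, approximated by $K$ splines. The original rate of convergence concerns well-conditioned designs and a local minimizer that is not known to be computable.

We show that, for prediction, randomness of the loadings can replace all conditions on the design. The loadings are assumed independent across responses, with bounded second moment and Fisher information matrices, and the errors are independent and sub-Gaussian. The relevant covariates form $g$ groups from a given list. For every design and all principal functions, a deterministic polynomial-time estimator has in-sample risk of order $r(sq+gK)/n$ plus spline bias, up to logarithmic factors and a factor $\rho^{1/q}$, where $\rho$ is the total signal-to-noise ratio. When $g=1$ and $q\ge\log\rho$, this rate is optimal up to logarithms. A variant predicts new subjects at the rate $r(s+gK)/n$ per response, up to similar factors and the bias, under any covariate distribution for which the regression functions are sub-Gaussian.

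**Keywords:** Low-rank regression; Polynomial splines; Random effects; Stein's identity

## 1 Introduction

The effect of a genetic variant on a trait often changes with the environment. The varying-coefficient model (Hastie and Tibshirani, 1993) describes this by letting the coefficients of the covariates $X_{i1},\dots,X_{ip}$ depend on an environmental index $T_i$. With $q$ traits it reads

$$Y_{il}=\sum_{j\in S}f_j^{(l)}(T_i)X_{ij}+E_{il},\qquad 1\le i\le n,\quad 1\le l\le q,\tag{1}$$

where $S$ is the set of $s$ relevant covariates. To avoid estimating $sq$ unrelated functions, He et al. (2018) proposed the reduced model

$$f_j^{(l)}(t)=\sum_{\nu=1}^r d_{jl,\nu}\,\beta_\nu(t),\tag{2}$$

with unknown principal functions $\boldsymbol\beta=(\beta_1,\dots,\beta_r)^{\rm T}$ and loadings $d_{jl,\nu}$. The single-response version is due to Jiang et al. (2013). For $K$ splines and smoothness $\alpha$, He et al. obtained a rate of order

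$$\frac{r(sq+K)}{n}+\frac{sq}{K^{2\alpha}}.\tag{3}$$

The gain over a fixed basis is that the product $sqK$ becomes the sum $r(sq+K)$.

Two issues limit this result. First, it concerns some local minimizer of a nonconvex criterion, and Remark 1 of their paper leaves open whether the computed estimator shares the guarantee. Second, the relevant covariates must be well conditioned at every value of the index, and $n$ must be much larger than $s^2K$. The unreduced model on $S$ can then already be fitted by least squares. The reduction is most needed when it cannot, for instance when $n<sK$ or when each genotype occurs in only a few environments.

The two issues are connected. In multivariate linear regression, a rank-constrained fit is a singular value decomposition, and it attains the fast prediction rate on every design (Bunea et al., 2011). Model (2) has no such formula. With indicator covariates and a piecewise constant basis it contains low-rank approximation with missing entries, which is NP-hard even for rank one (Gillis and Glineur, 2011).

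Existing methods for such problems fall into three kinds. Nuclear norm penalization attains fast rates under restricted convexity or eigenvalue conditions (Negahban and Wainwright, 2011; Klopp and Pensky, 2013). Without such conditions, the bounds for it and for its weighted versions decay only as $n^{-1/2}$ in noisy problems (Rohde and Tsybakov, 2011; Foygel et al., 2011). Nonconvex Schatten penalties nearly restore the fast rate (Rohde and Tsybakov, 2011), but no efficient algorithm for them is known.

We show that the gain in (3) is available for prediction in polynomial time on *every* design, provided that the loadings are random and there are logarithmically many responses. Random loadings are customary in quantitative genetics (Kirkpatrick and Meyer, 2004). The principal functions remain arbitrary, with no condition on eigenvalue gaps, incoherence or minimal signal strength. If $S$ is unknown and consists of $g$ groups from a given list, the cost $rK$ is paid $g$ times. We know of no earlier polynomial-time estimator with a fast rate for this low-rank problem on arbitrary designs.

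The method rests on one observation. If a convex fit follows the data as the loadings vary, then its Jacobian must be large in the directions in which the signal can move. The Jacobian has small trace, so those directions are approximately contained in a small subspace that we can compute. We project this subspace out, renormalize the design, and repeat with fresh responses. The unexplained signal decreases geometrically.

The closest work in spirit concerns sparse linear regression. Chandrasekaran et al. (2025) remove design conditions by assuming a random support, and they improve a preconditioner iteratively; see also Kelner et al. (2023). There the candidates are finitely many columns, which can be renormalized one at a time. Here the candidate principal functions form a continuum, and one computable norm must renormalize all of them.

Section 2 presents the estimator, its computation and its risk. Section 3 treats prediction for new subjects, and Section 4 concludes. The proofs are in the Appendices.

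## 2 Method

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $C$ is an absolute constant whose value may change.

### 2.1 Penalized Least Squares

Let $\mathbf b(t)\in\mathbb R^K$ be a spline basis, and let $\mathbf Z_j$ be the $n\times K$ matrix with rows $X_{ij}\mathbf b(T_i)^{\rm T}$. Write $\boldsymbol\mu_l\in\mathbb R^n$ for the noiseless part of the $l$-th response in (1).

Sparsity enters through a list $\mathcal G$ of nonempty, possibly overlapping subsets of $\{1,\dots,p\}$. We suppose that $S$ is a disjoint union of $g$ unknown members of $\mathcal G$. If all covariates are relevant, the list can consist of the full set alone, and $g=1$. If $\mathcal G$ contains all intervals of consecutive markers, every $S$ is allowed, and $g\le s$ is its number of runs.

Fix a subspace $\mathcal U\subset\mathbb R^n$, which will be left unpenalized, and let $\mathbf Q$ be the orthogonal projection onto $\mathcal U^\perp$. Fix also a batch of $k$ responses, stored as an $n\times k$ matrix $\mathbf Y$. For $G\in\mathcal G$ and $j\in G$, define

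$$\mathbf M_G=\sum_{j\in G}\mathbf Z_j^{\rm T}\mathbf Q\mathbf Z_j,\qquad \mathbf Z_{jG}=\mathbf Q\mathbf Z_j\mathbf M_G^{-1/2},$$

$$\boldsymbol\Gamma_G=\{\operatorname{tr}(\mathbf Z_{jG}^{\rm T}\mathbf Z_{j'G})\}_{j,j'\in G},\qquad \mathbf W_G=(\boldsymbol\Gamma_G+k\mathbf I)^{-1/2},$$

where $\mathbf M_G$ is inverted on its range. For any design,

$$\mathbf Q\mathbf Z_j=\mathbf Z_{jG}\mathbf M_G^{1/2},\qquad \sum_{j\in G}\mathbf Z_{jG}^{\rm T}\mathbf Z_{jG}\preceq\mathbf I_K,\qquad \operatorname{tr}\boldsymbol\Gamma_G\le K.\tag{4}$$

These weights are matrix analogues of the smoothed marginal weights of Foygel et al. (2011).

For $\mathbf z\in\mathbb R^n$, let $\mathbf P_G(\mathbf z)$ be the $|G|\times K$ matrix with rows $\mathbf z^{\rm T}\mathbf Z_{jG}$. For $\mathbf R=(\mathbf R_1,\dots,\mathbf R_k)\in\mathbb R^{n\times k}$, stack the matrices $\mathbf W_G\mathbf P_G(\mathbf R_l)$, $1\le l\le k$, into a $k|G|\times K$ matrix $\mathbf C_G(\mathbf R)$. Set

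$$\mathbf C(\mathbf R)=\bigoplus_{G\in\mathcal G}\begin{pmatrix}\mathbf 0&\mathbf C_G(\mathbf R)\\ \mathbf C_G(\mathbf R)^{\rm T}&\mathbf 0\end{pmatrix},\qquad N(\mathbf R)=\{\operatorname{tr}\mathbf C(\mathbf R)^m\}^{1/m}.$$

Here $m$ is the smallest even integer such that $m\ge4$ and $m\ge 2\log\{|\mathcal G|(pq+K)\}$. The function $N$ is a seminorm. It satisfies $N(\mathbf R)=N(\mathbf Q\mathbf R)$ and $N(\mathbf R)\ge\max_G\|\mathbf C_G(\mathbf R)\|_{\rm op}$.

For $\lambda\ge1$, define the residual matrix

$$\mathbf R^*=\arg\min_{\mathbf R}\Big\{\tfrac12\|\mathbf Q\mathbf Y-\mathbf R\|^2+\Phi(\mathbf R)\Big\},\qquad \Phi(\mathbf R)=\tfrac12k\lambda N(\mathbf R)^2.\tag{5}$$

Problem (5) is dual to least squares with the squared dual norm of $N$ as penalty. That dual norm is a smoothed sum of weighted nuclear norms. The following lemma limits the degrees of freedom of the fit.

**Lemma 1** *Wherever $N>0$, the Hessian of $N^2/2$ is positive semidefinite and has trace at most $3m$.*

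### 2.2 Computational Algorithm

Put $\kappa=1+3mk\lambda$. We solve (5) by gradient descent,

$$\mathbf R^{(0)}=\mathbf Q\mathbf Y,\qquad \mathbf R^{(u+1)}=\mathbf R^{(u)}-\kappa^{-1}\{\mathbf R^{(u)}-\mathbf Q\mathbf Y+\nabla\Phi(\mathbf R^{(u)})\}.\tag{6}$$

Let $\widetilde{\mathbf R}$ be the iterate after $\lceil C_0\kappa\log\kappa\rceil$ steps, with $C_0$ as in Theorem 1 below.

The Hessian $\nabla^2\Phi(\mathbf R)$ has one $n\times n$ diagonal block for each response in the batch. Let $\mathbf H(\mathbf R)$ be the average of these $k$ blocks. Where $N(\mathbf R)=0$, we take the Hessian to be zero.

**Algorithm I.** Split the responses into $L\le q$ batches whose sizes differ by at most one. For each target batch, do the following.

1. Set $\mathcal U=\{\mathbf 0\}$.
2. Visit the other $L-1$ batches in turn. For each one, compute $\widetilde{\mathbf R}$ using the current $\mathcal U$. Then enlarge $\mathcal U$ by the eigenvectors of $\mathbf H(\widetilde{\mathbf R})$ whose eigenvalues exceed $1/2$.
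3. Compute $\widetilde{\mathbf R}$ for the target batch using the final $\mathcal U$. Return the columns of $\mathbf Y-\widetilde{\mathbf R}$ as the estimates $\widehat{\boldsymbol\mu}_l$.

Both $\mathcal U$ and the fitted values lie in the span of the columns of the $\mathbf Z_j$. The output is therefore a varying-coefficient fit with spline coefficient functions.

### 2.3 Tuning Parameters

Apart from $K$, the algorithm depends on $L$ and $\lambda$. We write

$$\lambda=\theta w,\qquad w=r\,(s+2LgK/q).\tag{7}$$

A larger $\theta$ makes each pass of Step 2 remove more signal, at the cost of more dimensions. Corollary 1 gives a choice of $L$ and $\theta$. Upper bounds on the unknown quantities may be substituted in that choice, and they then appear in the risk bound.

### 2.4 Convergence Analysis of the Algorithm

**Theorem 1** *There is an absolute constant $C_0$ such that, for all designs, subspaces $\mathcal U$ and data,*

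$$\|\widetilde{\mathbf R}-\mathbf R^*\|\le N(\mathbf R^*),\qquad \|\mathbf H(\widetilde{\mathbf R})-\mathbf H(\mathbf R^*)\|_{\rm op}\le\tfrac12 .$$

*Each enlargement in Step 2 increases $\dim\mathcal U$ by at most $6m\lambda$.*

Algorithm I makes $L^2$ fits. Its number of arithmetic operations and symmetric eigendecompositions is polynomial in $n,p,q,K,|\mathcal G|$ and $\lambda$, and this is what we mean by polynomial time. The count does not depend on the conditioning of the design. The risk bounds below apply to the computed output.

### 2.5 Risk Analysis

The design $(X_{ij},T_i)$, the set $S$ and the functions $\beta_\nu$ are fixed. The scale of the signal is carried by $\boldsymbol\beta$, which need not be orthonormal. Let $\mathbf d_l=(d_{jl,\nu})_{j\in S,\,\nu\le r}\in\mathbb R^{sr}$. We use three conditions.

**(A1)** $S$ is a disjoint union of $g$ members of $\mathcal G$.

**(A2)** The vectors $\mathbf d_1,\dots,\mathbf d_q$ are independent. Each has a weakly differentiable density $\pi_l$, with score $\boldsymbol\xi_l=-\nabla\pi_l(\mathbf d_l)/\pi_l(\mathbf d_l)$, and
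$$\mathbb E\,\mathbf d_l\mathbf d_l^{\rm T}\preceq\mathbf I,\qquad \mathbb E\,\boldsymbol\xi_l\boldsymbol\xi_l^{\rm T}\preceq\phi^2\mathbf I .$$

**(A3)** The errors $E_{il}$ are independent of each other and of the loadings. For some $\sigma>0$, $\mathbb E\exp(uE_{il})\le\exp(\sigma^2u^2/2)$ for all real $u$.

Standard normal loadings satisfy (A2) with $\phi=1$, and $\phi\ge1$ always holds by the Cramér–Rao inequality. Independent Laplace or logistic loadings of mean zero and unit variance have bounded $\phi$. The loadings need not be identically distributed.

With $\mathbf X_{iS}=(X_{ij})_{j\in S}$, define the signal size and the squared spline bias by

$$V=\frac1n\sum_{i=1}^n\|\mathbf X_{iS}\|^2\|\boldsymbol\beta(T_i)\|^2,\qquad B=\min_{\mathbf A\in\mathbb R^{K\times r}}\frac1n\sum_{i=1}^n\|\mathbf X_{iS}\|^2\|\boldsymbol\beta(T_i)-\mathbf A^{\rm T}\mathbf b(T_i)\|^2.\tag{8}$$

**Theorem 2** *(Risk on an arbitrary design) Assume (A1)–(A3). Let $1\le L\le q$, and let $\theta\ge20\phi$ in (7). For every design and every $\boldsymbol\beta$, each batch $I$ satisfies*

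$$\frac1{n|I|}\sum_{l\in I}\mathbb E\|\widehat{\boldsymbol\mu}_l-\boldsymbol\mu_l\|^2\le C\Big\{V\Big(\frac{10\phi}{\theta}\Big)^{L}+\frac{\sigma^2mL\lambda}{n}+B\Big\}.\tag{9}$$

*The expectation is over the loadings and the errors.*

**Corollary 1** *Assume (A1)–(A3). Let $\rho=2+nV/\sigma^2$, $L=\min(q,\lceil\log_2\rho\rceil)$ and $\theta=20\phi\rho^{1/L}$. Then*

$$\frac1n\sum_{l=1}^q\mathbb E\|\widehat{\boldsymbol\mu}_l-\boldsymbol\mu_l\|^2\le C\phi\, mL^2\rho^{1/q}\,\frac{\sigma^2r(sq+gK)}{n}+CqB.\tag{10}$$

If $q\ge\log\rho$, then $\rho^{1/q}\le e$. If $\rho$ is polynomial in $n$ and $q\to\infty$, however slowly, then $\rho^{1/q}=n^{o(1)}$.

Suppose that $n^{-1}\sum_iX_{ij}^2\le1$ for $j\in S$, and that splines approximate $\boldsymbol\beta$ uniformly within $O(K^{-\alpha})$. Then $qB=O(sq/K^{2\alpha})$. For $q\ge\log\rho$ and bounded $\phi$ and $\sigma$, the bound (10) is thus the rate (3), up to logarithms, whenever $g$ is bounded or $K=O(q)$.

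For fixed $q$, take $L=q$ and $\theta\asymp n^{1/(q+1)}$ in (9). With the other quantities fixed and $B=0$, the risk is $O(n^{-q/(q+1)})$. One response gives the familiar slow rate, and each further response improves the exponent.

The main term of (10) cannot be reduced when $g=1$, even with unlimited computation.

**Proposition 1** *Suppose that $r\le\min(K,sq)$ and that the Gram matrix of $(\mathbf Z_j)_{j\in S}$ has smallest eigenvalue at least $\sigma^2$. Let $\boldsymbol\beta=\mathbf A^{\rm T}\mathbf b$. Let the entries of $\mathbf A$, the loadings and the $E_{il}/\sigma$ be independent standard normal variables. Then every estimator, even one that knows $S$, satisfies*

$$\frac1n\sum_{l=1}^q\mathbb E\|\widehat{\boldsymbol\mu}_l-\boldsymbol\mu_l\|^2\ge\frac{\sigma^2r(sq+K)}{8n}.$$

**Remark 1** The proof of Theorem 2 uses no structure of the matrices $\mathbf Z_j$. It therefore covers any linear measurement operator applied to $q$ matrices $\mathbf D_l\mathbf A^{\rm T}$, where $\mathbf A$ is arbitrary and the $\mathbf D_l$ satisfy (A2). An example is a multi-trait trial in which the genotype-by-environment table is observed on an arbitrary set of cells, with arbitrary replication, and the loss is measured on those observations.

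**Remark 2** The loss is prediction error because, on an arbitrary design, neither $S$ nor the coefficient functions need be identifiable. We do not claim selection consistency, and the fitted coefficient matrix need not have rank $r$. If some procedure gives $\widehat S=S$ with probability tending to one, then taking $\mathcal G=\{\widehat S\}$ yields the rate (10) in probability with $g=1$.

## 3 Prediction for New Subjects

Now let the subjects $(\mathbf X_i,T_i)$ be independent draws from an unknown distribution, independent of the loadings and the errors. Assume that the rows of errors are identically distributed. Let $(\mathbf X,T)$ be a new subject, and put

$$\mu_l(\mathbf x,t)=\sum_{j\in S}f_j^{(l)}(t)x_j,\qquad \bar B=\inf_{\mathbf A}\mathbb E\,\|\mathbf X_S\|^2\|\boldsymbol\beta(T)-\mathbf A^{\rm T}\mathbf b(T)\|^2 .$$

The only restriction on the distribution is a tail bound.

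**(A4)** For some $v\ge\sigma$ and every $l$, $\mathbb E\exp\{\mu_l(\mathbf X,T)^2/v^2\}\le2$, where the expectation includes the loadings.

For $n\ge2$, set

$$L=\min(q,\lceil\log_2n\rceil),\qquad \theta=20\phi n^{1/L},\qquad c_n=4v\sqrt{\log n},\qquad \tau^2=8Lc_n^2\log n .$$

To predict response $l$ at $(\mathbf x,t)$, keep a fixed set of $L$ responses that includes $l$. Append $(\mathbf x,t)$ as subject $n+1$, with all its responses equal to zero. Add independent $N(0,\tau^2)$ noise to all $(n+1)L$ response values. Run Algorithm I with batches of size one and $\lambda=\theta r(s+2gK)$. Let $\widehat\mu_l(\mathbf x,t)$ be the fitted value of the appended subject, truncated to $[-c_n,c_n]$.

**Theorem 3** *Under the sampling scheme above and (A1)–(A4),*

$$\mathbb E\{\widehat\mu_l(\mathbf X,T)-\mu_l(\mathbf X,T)\}^2\le C\phi^2m(\log n)^4\,n^{1/q}\,\frac{v^2r(s+gK)}{n}+C\bar B .$$

Here $v^2$ replaces $\sigma^2$, and the cost $rgK$ is no longer divided among the responses. For bounded $v$, $\phi$ and $g$, and for $q\ge\log n$, the rate is $r(s+K)/n$ up to logarithms. No overlap between genotypes and environments is required.

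## 4 Conclusion

With random loadings and logarithmically many responses, the predictive benefit of learning principal functions can be obtained in polynomial time on any design. This gives, for a different algorithm and under different assumptions, the joint computational and statistical guarantee sought by He et al. (2018). It does not establish a guarantee for their algorithm.

We do not know whether the factor $\rho^{1/q}$ is necessary for small $q$, or whether $gK$ can be replaced by $K$ in polynomial time. Our proof also needs independent errors across responses. Gaussian errors with a known covariance can be made independent by adding noise, but unknown correlations would require a further argument.

## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** The Hessian is positive semidefinite because $N^2$ is convex. Let $\mathbf e_i$ be the standard basis vectors of $\mathbb R^n$, and let $\mathbf F_{il}$ be those of $\mathbb R^{n\times k}$. By the definitions and (4),

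$$\sum_i\mathbf P_G(\mathbf e_i)\mathbf P_G(\mathbf e_i)^{\rm T}=\boldsymbol\Gamma_G,\qquad \sum_i\mathbf P_G(\mathbf e_i)^{\rm T}\mathbf P_G(\mathbf e_i)=\sum_{j\in G}\mathbf Z_{jG}^{\rm T}\mathbf Z_{jG}\preceq\mathbf I .$$

Since $k\mathbf W_G^2\preceq\mathbf I$, it follows that

$$\sum_{i,l}\mathbf C_G(\mathbf F_{il})\mathbf C_G(\mathbf F_{il})^{\rm T}=\mathbf I_k\otimes\mathbf W_G\boldsymbol\Gamma_G\mathbf W_G\preceq\mathbf I,$$

$$\sum_{i,l}\mathbf C_G(\mathbf F_{il})^{\rm T}\mathbf C_G(\mathbf F_{il})=k\sum_i\mathbf P_G(\mathbf e_i)^{\rm T}\mathbf W_G^2\mathbf P_G(\mathbf e_i)\preceq\mathbf I .$$

Thus the symmetric matrices $\mathbf S_{il}=\mathbf C(\mathbf F_{il})$ satisfy $\sum_{i,l}\mathbf S_{il}^2\preceq\mathbf I$.

The next calculation is the one behind the noncommutative Khintchine inequality; see Tropp (2015). Write $\mathbf C=\mathbf C(\mathbf R)$ and $\psi(\mathbf R)=\operatorname{tr}\mathbf C^m$. Then

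$$\frac{\partial^2\psi}{\partial R_{il}^2}=m\sum_{u=0}^{m-2}\operatorname{tr}(\mathbf C^u\mathbf S_{il}\mathbf C^{m-2-u}\mathbf S_{il})\le m(m-1)\operatorname{tr}(\mathbf C^{m-2}\mathbf S_{il}^2).$$

To verify the inequality, diagonalize $\mathbf C$ and apply the weighted arithmetic–geometric mean inequality to each product of eigenvalues, recalling that $m-2$ is even.

The order of $\mathbf C$ is at most $|\mathcal G|(pq+K)\le e^{m/2}$. Summing over $(i,l)$ and using Hölder's inequality gives

$$\operatorname{tr}\nabla^2\psi\le m(m-1)\operatorname{tr}\mathbf C^{m-2}\le 3m^2\psi^{1-2/m}.\tag{A.1}$$

Since $x\mapsto x^{2/m}$ is concave, $\nabla^2(N^2/2)\preceq m^{-1}\psi^{2/m-1}\nabla^2\psi$. The lemma follows. ∎

**Proof of Theorem 1.** By Euler's identity and Lemma 1,
$$N(\mathbf R)^2=\langle\mathbf R,\nabla^2(N^2/2)\,\mathbf R\rangle\le3m\|\mathbf R\|^2 .$$
So $N$ is $\sqrt{3m}$-Lipschitz. The function $\Phi$ is continuously differentiable, with zero gradient on the subspace $\{N=0\}$. By Lemma 1 its gradient is $3mk\lambda$-Lipschitz.

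The objective in (5) is therefore $1$-strongly convex and $\kappa$-smooth. Each step of (6) contracts the distance to $\mathbf R^*$ by the factor $1-1/\kappa$. The initial distance is

$$\|\mathbf Q\mathbf Y-\mathbf R^*\|=\|\nabla\Phi(\mathbf R^*)\|\le k\lambda\sqrt{3m}\,N(\mathbf R^*)\le\kappa N(\mathbf R^*).$$

Hence $\|\widetilde{\mathbf R}-\mathbf R^*\|\le\kappa^{1-C_0}N(\mathbf R^*)$, which gives the first bound.

If $N(\mathbf R^*)=0$, then $\widetilde{\mathbf R}=\mathbf R^*$ and the second bound is trivial. Otherwise, for large $C_0$, we have $N\ge N(\mathbf R^*)/2$ on the segment joining the two points. Hölder's inequality for Schatten norms gives

$$|D^u\psi(\mathbf R)[\mathbf h_1,\dots,\mathbf h_u]|\le m^uN(\mathbf R)^{m-u}\prod_{i\le u}N(\mathbf h_i),\qquad u=1,2,3.$$

By the chain rule, the third derivative of $\Phi$ on the segment has norm at most
$$Ck\lambda m^{7/2}/N(\mathbf R^*)\le C\kappa^4/N(\mathbf R^*).$$
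The two Hessians therefore differ by at most $C\kappa^{5-C_0}\le1/2$ in operator norm. Averaging diagonal blocks does not increase this norm.

Finally, Lemma 1 gives $\operatorname{tr}\mathbf H(\widetilde{\mathbf R})\le3m\lambda$. At most $6m\lambda$ eigenvalues can exceed $1/2$. ∎

## Appendix B: Proofs of Theorem 2, Corollary 1 and Proposition 1

Let $\mathbf A=(\mathbf a_1,\dots,\mathbf a_r)$ attain the minimum in (8), and let $\mathbf v_{j\nu}=\{X_{ij}\beta_\nu(T_i)\}_{i\le n}$. Then

$$\boldsymbol\mu_l=\sum_{j\in S}\sum_\nu d_{jl,\nu}\mathbf v_{j\nu},\qquad \sum_{j\in S}\sum_\nu\|\mathbf v_{j\nu}-\mathbf Z_j\mathbf a_\nu\|^2=nB.\tag{B.1}$$

We measure the signal left outside a subspace by

$$\Delta(\mathcal U)=\sum_{j\in S}\|\mathbf Q\mathbf Z_j\mathbf A\|^2 .$$

Since $\mathbf A$ solves a least squares problem, $\Delta(\{\mathbf 0\})\le nV$.

In Lemmas B.1–B.4, the subspace $\mathcal U$ is fixed and $\Delta=\Delta(\mathcal U)$. We consider one batch, with responses labelled $1,\dots,k$, signal matrix $\boldsymbol\mu$ and error matrix $\mathbf E$. Because $k\ge q/(2L)$, we have $r(s+gK/k)\le w$. For an array $\mathbf x=(x_{jl,\nu})$, let $\widetilde{\boldsymbol\mu}(\mathbf x)$ be the $n\times k$ matrix with columns $\sum_{j\in S}\sum_\nu x_{jl,\nu}\mathbf Z_j\mathbf a_\nu$.

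**Lemma B.1** $\mathbb E\,N(\mathbf E)^2\le Cm\sigma^2$.

*Proof.* Let $\boldsymbol\zeta$ have independent standard normal entries. Euler's identity, Gaussian integration by parts, (A.1) and Jensen's inequality give

$$m\,\mathbb E\psi(\boldsymbol\zeta)=\mathbb E\operatorname{tr}\nabla^2\psi(\boldsymbol\zeta)\le3m^2\{\mathbb E\psi(\boldsymbol\zeta)\}^{1-2/m}.$$

Hence $\mathbb EN(\boldsymbol\zeta)^2\le\{\mathbb E\psi(\boldsymbol\zeta)\}^{2/m}\le3m$.

We now use a comparison inequality (Ledoux and Talagrand, 1991, Lemma 4.6). Let $(\eta_i)$ and $(\eta_i')$ be sequences of independent symmetric variables such that $\mathbb P(|\eta_i|>u)\le c\,\mathbb P(|\eta'_i|>u)$ for all $i$ and $u>0$, where $c\ge1$. Then, for any vectors $\mathbf x_i$ and any seminorm $N$,
$$\mathbb EN\Big(\sum_i\eta_i\mathbf x_i\Big)^2\le c^2\,\mathbb EN\Big(\sum_i\eta'_i\mathbf x_i\Big)^2 .$$
If $\mathbf E'$ is an independent copy of $\mathbf E$, the entries of $\mathbf E-\mathbf E'$ and $2\sigma\boldsymbol\zeta$ satisfy the hypothesis with an absolute constant $c$. Jensen's inequality gives $\mathbb EN(\mathbf E)^2\le\mathbb EN(\mathbf E-\mathbf E')^2$, which completes the proof. ∎

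The next lemma is where the product of the dimensions becomes their sum.

**Lemma B.2** *There is a function $\Lambda(\mathbf x)\ge0$ such that, for all $\mathbf R$,*
$$|\langle\mathbf Q\widetilde{\boldsymbol\mu}(\mathbf x),\mathbf R\rangle|\le\Lambda(\mathbf x)N(\mathbf R).$$
*For the loadings $\mathbf d$ and the scores $\boldsymbol\xi$ of the batch,*
$$\mathbb E\Lambda(\mathbf d)^2\le k^2w\Delta,\qquad \mathbb E\Lambda(\boldsymbol\xi)^2\le\phi^2k^2w\Delta .$$

*Proof.* Let $G$ run over the $g$ groups in (A1). Put $\mathbf x_{Gl}=(x_{jl,\nu})_{j\in G,\nu\le r}$, and stack the matrices $\mathbf W_G^{-1}\mathbf x_{Gl}$, $l\le k$, into a $k|G|\times r$ matrix $\mathbf U_G$. By (4),

$$\langle\mathbf Q\widetilde{\boldsymbol\mu}(\mathbf x),\mathbf R\rangle=\sum_G\operatorname{tr}\{\mathbf U_G^{\rm T}\mathbf C_G(\mathbf R)\mathbf M_G^{1/2}\mathbf A\}.$$

Each term is at most $\|\mathbf U_G\|\,\|\mathbf M_G^{1/2}\mathbf A\|\,N(\mathbf R)$ in absolute value, and $\sum_G\|\mathbf M_G^{1/2}\mathbf A\|^2=\Delta$. By the Cauchy–Schwarz inequality we may take $\Lambda(\mathbf x)^2=\Delta\sum_G\|\mathbf U_G\|^2$.

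For $\mathbf x=\mathbf d$, Condition (A2) and (4) give

$$\mathbb E\sum_G\|\mathbf U_G\|^2\le kr\sum_G\operatorname{tr}(\boldsymbol\Gamma_G+k\mathbf I)\le kr(gK+ks)\le k^2w .$$

The same calculation for $\boldsymbol\xi$ has an extra factor $\phi^2$. ∎

**Lemma B.3** *Let $\eta=C_1\sigma^2m\lambda+nB$, where $C_1$ is the constant in Lemma B.1. Then*

$$\mathbb E\{\|\mathbf R^*-\mathbf Q\mathbf E\|^2+k\lambda N(\mathbf R^*)^2\}\le6k(\Delta/\theta+\eta).$$

*Proof.* Write $\gamma=k\lambda$, $\Lambda=\Lambda(\mathbf d)$, $\mathbf D=\mathbf R^*-\mathbf Q\mathbf E$ and $\boldsymbol\delta=\boldsymbol\mu-\widetilde{\boldsymbol\mu}(\mathbf d)$. The optimality condition for (5) is
$$\nabla\Phi(\mathbf R^*)=\mathbf Q\widetilde{\boldsymbol\mu}(\mathbf d)+\mathbf Q\boldsymbol\delta-\mathbf D .$$
Convexity gives $\Phi(\mathbf R^*)-\Phi(\mathbf Q\mathbf E)\le\langle\nabla\Phi(\mathbf R^*),\mathbf D\rangle$. With Lemma B.2, this yields

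$$\|\mathbf D\|^2+\frac\gamma2N(\mathbf R^*)^2\le\frac\gamma2N(\mathbf E)^2+\Lambda\{N(\mathbf R^*)+N(\mathbf E)\}+\frac12\|\boldsymbol\delta\|^2+\frac12\|\mathbf D\|^2 .$$

Use $\Lambda N(\mathbf R^*)\le\gamma N(\mathbf R^*)^2/4+\Lambda^2/\gamma$ and $\Lambda N(\mathbf E)\le\gamma N(\mathbf E)^2/2+\Lambda^2/(2\gamma)$. After rearranging,

$$\|\mathbf D\|^2+\gamma N(\mathbf R^*)^2\le6\{\Lambda^2/\gamma+\gamma N(\mathbf E)^2+\|\boldsymbol\delta\|^2\}.$$

By (A2) and (B.1), $\mathbb E\|\boldsymbol\delta\|^2\le knB$. Lemmas B.1 and B.2 bound the other two expectations. ∎

**Lemma B.4** *Let $\mathcal U^+$ be the subspace after the enlargement in Step 2. Then*

$$\mathbb E\,\Delta(\mathcal U^+)\le\frac{10\phi}{\theta}\Delta+7\phi\eta .$$

*Proof.* Put $\mathcal H=\nabla^2\Phi(\mathbf R^*)$ and $\mathcal J=(\mathbf I+\mathcal H)^{-1}$, so that $\mathbf 0\preceq\mathcal J\preceq\mathbf I$. For $\iota=(j,l,\nu)$, let $\mathbf V_\iota$ and $\widetilde{\mathbf V}_\iota$ be the $n\times k$ matrices whose $l$-th columns are $\mathbf Q\mathbf v_{j\nu}$ and $\mathbf Q\mathbf Z_j\mathbf a_\nu$, respectively, and whose other columns vanish. We bound $\sum_\iota\langle\widetilde{\mathbf V}_\iota,\mathcal J\mathbf V_\iota\rangle$ from both sides.

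*Upper bound.* Fix $\mathbf E$. The matrix $\mathbf R^*$ is the proximal map of $\Phi$ evaluated at $\mathbf Q\mathbf Y$, which is affine in $\mathbf d$. Hence $\mathbf R^*$ is Lipschitz in $\mathbf d$. We claim that

$$\partial\mathbf R^*/\partial d_\iota=\mathcal J\mathbf V_\iota\quad\text{for almost every }\mathbf d.\tag{B.2}$$

The identity $\mathbf Q\mathbf Y=\mathbf R^*+\nabla\Phi(\mathbf R^*)$ shows that $N(\mathbf R^*)=0$ exactly when $N(\mathbf Q\mathbf Y)=0$. Where $N(\mathbf R^*)>0$, (B.2) follows from the inverse function theorem. The remaining values of $\mathbf d$ form an affine set, which is either null or the whole space. In the latter case $\mathbf R^*=\mathbf Q\mathbf Y$ and $\mathcal H=\mathbf 0$, so (B.2) holds again.

We now integrate by parts as in Stein (1981), but with respect to the loadings. This is valid because $\mathbf R^*$ is Lipschitz and both $\mathbf d$ and $\boldsymbol\xi$ are square integrable. With Lemma B.2 and the Cauchy–Schwarz inequality, we obtain

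$$\mathbb E\sum_\iota\langle\widetilde{\mathbf V}_\iota,\mathcal J\mathbf V_\iota\rangle=\mathbb E\sum_\iota\xi_\iota\langle\widetilde{\mathbf V}_\iota,\mathbf R^*\rangle=\mathbb E\langle\mathbf Q\widetilde{\boldsymbol\mu}(\boldsymbol\xi),\mathbf R^*\rangle\le\phi k\{w\Delta\,\mathbb EN(\mathbf R^*)^2\}^{1/2}.\tag{B.3}$$

*Lower bound.* Since $\mathbf 0\preceq\mathcal J\preceq\mathbf I$,

$$\langle\widetilde{\mathbf V}_\iota,\mathcal J\mathbf V_\iota\rangle\ge\tfrac12\langle\widetilde{\mathbf V}_\iota,\mathcal J\widetilde{\mathbf V}_\iota\rangle-\tfrac12\|\mathbf V_\iota-\widetilde{\mathbf V}_\iota\|^2 .$$

Fix $(j,\nu)$, and let $\mathbf z$ be the projection of $\mathbf Z_j\mathbf a_\nu$ onto $(\mathcal U^+)^\perp$. By construction, $\mathbf z^{\rm T}\mathbf H(\widetilde{\mathbf R})\mathbf z\le\|\mathbf z\|^2/2$. Theorem 1 then gives $\mathbf z^{\rm T}\mathbf H(\mathbf R^*)\mathbf z\le\|\mathbf z\|^2$.

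For every $n\times k$ matrix $\mathbf F$,
$$\langle\widetilde{\mathbf V}_\iota,\mathcal J\widetilde{\mathbf V}_\iota\rangle\ge2\langle\widetilde{\mathbf V}_\iota,\mathbf F\rangle-\langle\mathbf F,(\mathbf I+\mathcal H)\mathbf F\rangle .$$
Choose $\mathbf F$ with $l$-th column $\mathbf z/2$ and all other columns zero, and sum over $l$. This gives

$$\sum_{l=1}^k\langle\widetilde{\mathbf V}_\iota,\mathcal J\widetilde{\mathbf V}_\iota\rangle\ge k\|\mathbf z\|^2-\frac k4\{\|\mathbf z\|^2+\mathbf z^{\rm T}\mathbf H(\mathbf R^*)\mathbf z\}\ge\frac k2\|\mathbf z\|^2 .$$

Summing over $(j,\nu)$ and using (B.1),

$$\sum_\iota\langle\widetilde{\mathbf V}_\iota,\mathcal J\mathbf V_\iota\rangle\ge\frac k4\Delta(\mathcal U^+)-\frac k2nB.\tag{B.4}$$

*Combining the bounds.* Lemma B.3 gives $w\,\mathbb EN(\mathbf R^*)^2\le6(\Delta/\theta+\eta)/\theta$. From (B.3) and (B.4),

$$\mathbb E\Delta(\mathcal U^+)\le4\sqrt6\,\phi\Big\{\frac\Delta\theta\Big(\frac\Delta\theta+\eta\Big)\Big\}^{1/2}+2nB\le10\phi\Big(\frac\Delta\theta+\frac\eta2\Big)+2\eta .$$

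The lemma follows because $\phi\ge1$. ∎

**Proof of Theorem 2.** Fix the target batch. Whenever a batch is used, its loadings and errors are independent of the current $\mathcal U$. The lemmas therefore apply conditionally on $\mathcal U$.

Since $10\phi/\theta\le1/2$, applying Lemma B.4 to each of the $L-1$ enlargements shows that the final subspace satisfies

$$\mathbb E\Delta(\mathcal U)\le nV(10\phi/\theta)^{L-1}+14\phi\eta .$$

By Theorem 1, its dimension is at most $6m\lambda L$.

For the target batch, the estimation error is the orthogonal sum
$$\mathbf Y-\widetilde{\mathbf R}-\boldsymbol\mu=(\mathbf I-\mathbf Q)\mathbf E+(\mathbf Q\mathbf E-\widetilde{\mathbf R}).$$
By independence, the first term has expected squared norm at most $6k\sigma^2m\lambda L$. For the second, Theorem 1, the inequality $k\lambda\ge1$ and Lemma B.3 give

$$\mathbb E\|\mathbf Q\mathbf E-\widetilde{\mathbf R}\|^2\le2\,\mathbb E\{\|\mathbf Q\mathbf E-\mathbf R^*\|^2+N(\mathbf R^*)^2\}\le12k\{\mathbb E\Delta(\mathcal U)/\theta+\eta\}.$$

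The right side is at most $Ck\{nV(10\phi/\theta)^L+\eta\}$. Dividing by $nk$ proves (9). ∎

**Proof of Corollary 1.** The first term of (9) is at most $V/\rho\le\sigma^2/n$, so it is absorbed by the second. Also $\rho^{1/L}\le2\rho^{1/q}$ and $q\lambda\le2L\theta r(sq+gK)$. Multiply (9) by $|I|$ and sum over the batches. ∎

**Proof of Proposition 1.** Let $h(x)=x/(1+x)$. Consider a linear model with standard normal coefficients, Gram matrix $\mathbf G$ and independent $N(0,\sigma^2)$ errors. Its Bayes risk for the mean vector is $\sigma^2\operatorname{tr}h(\mathbf G/\sigma^2)$, which is increasing in $\mathbf G$.

Revealing $\mathbf A$ leaves such a model in the loadings, with $\mathbf G\succeq\sigma^2\,\mathbf I_{sq}\otimes\mathbf A^{\rm T}\mathbf A$. Revealing the $sq\times r$ loading matrix $\mathbf D$ leaves one in $\mathbf A$, with $\mathbf G\succeq\sigma^2\,\mathbf D^{\rm T}\mathbf D\otimes\mathbf I_K$.

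If $\boldsymbol\Omega$ is an $r\times r$ standard Wishart matrix with $u\ge r$ degrees of freedom, the Cauchy–Schwarz inequality gives

$$\mathbb E\operatorname{tr}h(\boldsymbol\Omega)\ge\frac{(\mathbb E\operatorname{tr}\boldsymbol\Omega)^2}{\mathbb E\operatorname{tr}(\boldsymbol\Omega+\boldsymbol\Omega^2)}=\frac{ru}{u+r+2}\ge\frac r4 .$$

The total Bayes risk is thus at least $\sigma^2r\max(sq,K)/4\ge\sigma^2r(sq+K)/8$. ∎

## Appendix C: Proof of Theorem 3

Appending the query point with a zero response is a device from online regression (Vovk, 2001). The change of measure below is the usual one for the Gaussian mechanism (Dwork and Roth, 2014).

Let $\mathbf z\in\mathbb R^L$ be the actual noisy responses of the new subject. Let $\mu_l^c$ be $\mu_l(\mathbf X,T)$ truncated to $[-c_n,c_n]$, and put $\ell=(\widehat\mu_l-\mu_l^c)^2\le4c_n^2$.

Consider first an ideal procedure that appends $\mathbf z$ in place of zero. It applies Algorithm I to $n+1$ exchangeable subjects whose errors satisfy (A3) with $\sigma^2+\tau^2\le2\tau^2$ in place of $\sigma^2$. The algorithm is equivariant under permutations of the subjects, and truncation is a contraction. So $\mathbb E_{\rm ideal}\,\ell$ is at most the in-sample risk of response $l$. Apply Theorem 2 conditionally on the design, with $q$ replaced by $L$, and then average over the design:

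$$\mathbb E_{\rm ideal}\,\ell\le C\Big\{\frac{\mathbb EV}{n}+\frac{\tau^2mL\theta r(s+gK)}{n}+\bar B\Big\}.\tag{C.1}$$

For any fixed $\mathbf u\in\mathbb R^{sr}$, integration by parts gives $\|\mathbf u\|^2=\mathbb E(\mathbf u^{\rm T}\boldsymbol\xi_l)(\mathbf u^{\rm T}\mathbf d_l)$. Hence $\|\mathbf u\|^2\le\phi^2\,\mathbb E(\mathbf u^{\rm T}\mathbf d_l)^2$. Taking $\mathbf u=\mathbf X_S\otimes\boldsymbol\beta(T)$ conditionally on the subject, and using (A4), shows that $\mathbb EV\le\phi^2v^2$.

Now condition on everything except the noise added to subject $n+1$. The input for that subject has law $P_0=N(\mathbf 0,\tau^2\mathbf I)$ in the actual procedure and $P_{\mathbf z}=N(\mathbf z,\tau^2\mathbf I)$ in the ideal one. Under $P_0$, the variable $\log(dP_0/dP_{\mathbf z})$ is $N(\omega^2/2,\omega^2)$, where $\omega=\|\mathbf z\|/\tau$.

If $\|\mathbf z\|_\infty\le c_n$, then $\omega^2\le1/(8\log n)$. The likelihood ratio then exceeds $e$ with $P_0$-probability at most $\exp\{-1/(8\omega^2)\}\le1/n$. By (A3) and (A4), $\mathbb P(\|\mathbf z\|_\infty>c_n)\le4L/n^2\le4/n$. Therefore

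$$\mathbb E\,\ell\le e\,\mathbb E_{\rm ideal}\,\ell+20c_n^2/n.\tag{C.2}$$

Condition (A4) also gives $\mathbb E\{\mu_l(\mathbf X,T)-\mu_l^c\}^2\le Cv^2/n$. Combining this with (C.1) and (C.2), and using $L\tau^2\le Cv^2(\log n)^4$ and $\theta\le40\phi n^{1/q}$, proves the theorem. ∎
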